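\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Explicit Bounds for the Brownian Moduli of Continuity\\ from Doob's Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single submartingale is used to give a short proof of the non-asymptotic estimate of Dobric and Marano for the increments of Brownian motion on $[0,1]$. We show that for $0<\alpha\le1$, with probability at least $1-4\alpha$, no increment over a time span of at most $\delta$ exceeds $\sqrt{2\delta\ln(1/(\alpha\delta))}+3\sqrt\delta$ in absolute value, simultaneously for all $0<\delta\le1$. Their estimates for fixed $\delta$ and uniformly over $\delta$ follow, with a smaller constant and without the logarithmic factor in the probability. The proof uses no series expansion and no chaining. The same method recovers their one-sided estimate for the local modulus on $(0,\delta]$, for $\delta\le2^{-4}$.
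\end{abstract}

\section{Introduction}

We give short proofs of the explicit bounds of Dobric and Marano \cite{DM} for the global and local moduli of continuity of a standard Brownian motion $W$. Put
\[
g(\delta)=\sqrt{2\delta\ln\tfrac1\delta},\qquad r(\delta)=1+\frac{2.65}{\sqrt{\ln(1/\delta)}} .
\]
The main theorem of \cite[Sect.~3.2]{DM} asserts that for $\eps>0$ and $0<\delta_o\le2^{-5}$,
\begin{equation}\label{DM}
\PP\Bigg(\sup_{\delta\le\delta_o}\ \sup_{\substack{0\le t<s\le1\\ s-t\le\delta}}
\frac{|W_s-W_t|}{g(\delta)r(\delta)}>\sqrt{1+\eps}\Bigg)
\le K_2(\eps)\,\delta_o^{\eps}\Big(\ln\frac1{\delta_o}\Big)^{3/2},
\end{equation}
where
\[
K_2(\eps)=24.05+\begin{cases}9.57\,\eps^{-3}&\text{if }\eps\le2/(8\ln2-1),\\ 14.59\,\eps^{-1}+9.9&\text{otherwise.}\end{cases}
\]

Section two recalls Doob's inequalities and bounds an integral of exponentials from below. In section three we prove \eqref{DM} with the right side replaced by the smaller quantity $4\delta_o^\eps$, for all $\eps>0$ and $0<\delta_o<1$. The idea is to construct one nonnegative submartingale, of mean less than $3$, which is forced to be large by an excessive increment of any length at any location. In section four we replace the submartingale by a martingale and recover the bound of \cite[Sect.~4.2]{DM} for the local modulus
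\[
h(t)=\sqrt{2t\ln\ln\tfrac1t},\qquad 0<t\le2^{-4}.
\]

Let us compare this with earlier arguments. The only previous proof of \eqref{DM} that we know is the original one. It truncates the L\'evy--Ciesielski series, maximizes the truncated increments over several kinds of polygons, controls the remaining coefficients, and sums over all truncation levels with numerical assistance. Pinsky \cite{Pinsky} had earlier approached the modulus through series expansions. The classical proof of the upper bound in L\'evy's theorem \cite{Levy} combines a union bound over a grid with dyadic chaining; see \cite{HS,KM} for recent developments. Chaining also underlies the increment inequality of Cs\"org\H{o} and R\'ev\'esz \cite[Lemma~1.1.1]{CR} and the multiscale bound of D\"umbgen and Spokoiny \cite{DS}. The Garsia--Rodemich--Rumsey lemma, as used in \cite{Chevallier}, loses the leading constant. The argument below does not partition the times or the scales, so it has no approximation error to control and no series to sum.

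Its ingredients have a long history. Integrating exponential martingales over their parameter is the method of mixtures of Robbins and Siegmund \cite{RS}, who already used iterated logarithmic weights. Finite-time bounds of this kind appear in \cite{Bal,HRMS}, and section four only adapts that method to the constants of \cite{DM}. The process $U$ of section three is the exponential of Page's CUSUM statistic \cite{Page}. For random walks, its submartingale property, a linear bound on its mean, and the resulting maximal inequality can be found in Baron and Malov \cite[Sect.~4]{BM}. Mixtures of such statistics are used for change detection, for instance by Shin, Ramdas and Rinaldo \cite{SRR}. Our contribution is the observation that the mixture with weight $\lambda^{-3}(\ln\lambda)^{-2}$ bounds the global modulus, with the sharp leading constant and an explicit error. We have not seen this elsewhere.

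\begin{remark}
No result of \cite{DM} is used. The auxiliary estimates proved there for the truncated series are not needed here, and we do not reprove them.
\end{remark}

\section{Mixtures of Exponential Martingales}

We work with the natural filtration of $W$ and the martingales
\[
M_t(\lambda)=\exp\big(\lambda W_t-\lambda^2t/2\big),\qquad \lambda>0 .
\]
Besides the basic properties of $W$, we quote only Doob's two inequalities \cite[Ch.~II, \S1]{RY}. If $(X_t)_{0\le t\le1}$ is a nonnegative submartingale and $X^*$ is its supremum over the rational times in $[0,1]$, then
\begin{equation}\label{doob}
\PP(X^*>x)\le\frac{\EE X_1}{x}\quad(x>0),\qquad\quad
\|X^*\|_p\le\frac p{p-1}\,\|X_1\|_p\quad(p>1).
\end{equation}
Since only rational times occur, no regularity of the paths is required.

We shall integrate nonnegative submartingales, continuous in $\lambda$, against a weight $m(\lambda)\ge0$. By Tonelli's theorem the result is again a submartingale, provided its mean at time $1$ is finite. The following lemma shows that a large increment makes such an integral large.

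\begin{lemma}\label{peak}
Let $a,\delta>0$, and let $m\ge0$ be nonincreasing on $[a,\infty)$. If $z\ge1+a\sqrt\delta$, $x\ge z\sqrt\delta$ and $0\le\tau\le\delta$, then
\[
\int_a^\infty e^{\lambda x-\lambda^2\tau/2}\,m(\lambda)\,d\lambda
\ \ge\ \frac{e^{(z^2-1)/2}}{\sqrt\delta}\;m\Big(\frac z{\sqrt\delta}\Big).
\]
\end{lemma}

\begin{proof}
Keep only $\lambda=y/\sqrt\delta$ with $z-1\le y\le z$. This interval has length $1/\sqrt\delta$. On it, $m(\lambda)\ge m(z/\sqrt\delta)$, and the exponent is at least $yz-y^2/2=\big(z^2-(z-y)^2\big)/2\ge(z^2-1)/2$.
\end{proof}

\section{Global Maximal Deviations for Brownian Increments}

An increment has two endpoints. We build the maximum over the left endpoint into the process
\[
U_s(\lambda)=\max_{0\le t\le s}\frac{M_s(\lambda)}{M_t(\lambda)}
=\max_{0\le t\le s}\exp\big(\lambda(W_s-W_t)-\lambda^2(s-t)/2\big),
\]
and leave the maximum over the right endpoint to Doob's inequality.

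\subsection{Preliminaries}

\begin{lemma}\label{cusum}
For $\lambda\ge2$, the process $(U_s(\lambda))_{0\le s\le1}$ is a submartingale and $\EE U_1(\lambda)\le2\lambda^2$.
\end{lemma}

\begin{proof}
We omit $\lambda$ from the notation. For $s\le s'$ we have $U_{s'}\ge U_sM_{s'}/M_s$, and the factor $M_{s'}/M_s$ has mean one and is independent of the path up to time $s$. This gives the submartingale inequality.

Since $(W_1-W_{1-t})_{0\le t\le1}$ is a Brownian motion, $U_1$ has the law of $\max_{t\le1}M_t=M^*$. Take $p=\lambda^2/(\lambda^2-1)\le4/3$ in \eqref{doob}. As $\|M_1\|_p=e^{(p-1)\lambda^2/2}=e^{p/2}$, we get
\[
\EE U_1\le\|M^*\|_p\le\lambda^2e^{p/2}\le\lambda^2e^{2/3}\le2\lambda^2 .\qedhere
\]
\end{proof}

\subsection{Global maximal deviations}

We first bound the increments at a prescribed confidence level. Inequality \eqref{DM} then follows by choosing the level.

\begin{theorem}\label{global}
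Let $0<\alpha\le1$. With probability at least $1-4\alpha$,
\begin{equation}\label{main}
|W_s-W_t|\le\sqrt\delta\,\bigg(\sqrt{2\ln\frac1{\alpha\delta}}+3\bigg)
\end{equation}
for all $0<\delta\le1$ and all $0\le t<s\le1$ with $s-t\le\delta$.
\end{theorem}

\begin{proof}
By Lemma \ref{cusum},
\[
Z_s=\int_2^\infty U_s(\lambda)\,\frac{d\lambda}{\lambda^3(\ln\lambda)^2}
\]
is a submartingale with $\EE Z_1\le2/\ln2<3$. Hence $\PP\big(Z^*>3/(2\alpha)\big)\le2\alpha$ by \eqref{doob}.

Suppose that \eqref{main} fails for some $\delta,t,s$ with $W_s>W_t$. Decreasing $s$ slightly, we may assume by continuity that $s$ is rational. Put $b=\sqrt{2\ln(1/(\alpha\delta))}$ and $z=b+3$, so that $W_s-W_t>z\sqrt\delta$. Lemma \ref{peak}, with $a=2$, $x=W_s-W_t$ and $\tau=s-t$, gives
\[
Z_s\ge\frac{\delta\,e^{(z^2-1)/2}}{z^3\big(\ln(z/\sqrt\delta)\big)^2}
=\frac1\alpha\cdot\frac{e^{3b+4}}{z^3\big(\ln(z/\sqrt\delta)\big)^2}.
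\]
Now $z\le3e^b$ and $\ln(z/\sqrt\delta)\le\ln3+b+b^2/4\le e^b\ln3$. Since $e^4>54$ and $\ln3<1.1$, we obtain
\[
Z_s\ge\frac1\alpha\cdot\frac{e^4}{27(\ln3)^2}>\frac3{2\alpha}.
\]
So the probability that a positive increment violates \eqref{main} is at most $2\alpha$. The same holds for $-W$.
\end{proof}

\begin{theorem}\label{uniform}
For $\eps>0$ and $0<\delta_o<1$,
\[
\PP\Bigg(\sup_{\delta\le\delta_o}\ \sup_{\substack{0\le t<s\le1\\ s-t\le\delta}}
\frac{|W_s-W_t|}{g(\delta)r(\delta)}>\sqrt{1+\eps}\Bigg)\le4\delta_o^\eps .
\]
In particular, \eqref{DM} holds for $\eps>0$ and $0<\delta_o\le2^{-5}$.
\end{theorem}

\begin{proof}
Take $\alpha=\delta_o^\eps$ in Theorem \ref{global}. For $\delta\le\delta_o$ we have $\alpha\delta\ge\delta^{1+\eps}$, so the right side of \eqref{main} is at most
\[
\sqrt{1+\eps}\,g(\delta)+3\sqrt\delta\le\sqrt{1+\eps}\,\big(g(\delta)+2.65\sqrt{2\delta}\,\big)=\sqrt{1+\eps}\,g(\delta)r(\delta).
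\]
For the last assertion, note that $K_2(\eps)>24$ and $\ln(1/\delta_o)>1$.
\end{proof}

\begin{remark}
For a single $\delta\le2^{-5}$, the bound in \cite{DM} is $K_1(\eps)\delta^\eps(\ln\frac1\delta)^{3/2}$, where $K_1(\eps)=27.95+0.11\,\eps^{-1}\mathbf 1_{(0,1)}(\eps)$. This too follows from Theorem \ref{uniform}, with $\delta_o=\delta$.
\end{remark}

\subsection{Consequences}

Scaling carries the estimate to any bounded time interval.

\begin{corollary}
For $\eps>0$ and $0<\delta_o<T$,
\[
\PP\Bigg(\sup_{\delta\le\delta_o}\ \sup_{\substack{0\le t<s\le T\\ s-t\le\delta}}
\frac{|W_s-W_t|}{\sqrt T\,g(\delta/T)\,r(\delta/T)}>\sqrt{1+\eps}\Bigg)\le4\Big(\frac{\delta_o}T\Big)^{\eps}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{uniform} to the Brownian motion $(W_{Tt}/\sqrt T)_{0\le t\le1}$, with $\delta_o/T$ in place of $\delta_o$.
\end{proof}

The denominator is the one written $g(\delta)r(\delta,T)$ in \cite[Sect.~3.3]{DM}, so this contains the corollary given there. We also get an explicit tail bound for a statistic whose almost sure finiteness is due to D\"umbgen and Spokoiny \cite{DS}.

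\begin{corollary}
For $x\ge0$,
\[
\PP\Bigg(\sup_{0\le t<s\le1}\bigg(\frac{|W_s-W_t|}{\sqrt{s-t}}-\sqrt{2\ln\frac1{s-t}}\,\bigg)>3+x\Bigg)\le4e^{-x^2/2}.
\]
\end{corollary}

\begin{proof}
Take $\alpha=e^{-x^2/2}$ and $\delta=s-t$ in Theorem \ref{global}, and use the subadditivity of the square root.
\end{proof}

\section{Local Maximal Deviations for Brownian Motion}

When the left endpoint is fixed at $0$, we can integrate $M$ in place of $U$. The factor $\lambda^2$ of Lemma \ref{cusum} disappears, so the weight may decay almost as slowly as $1/\lambda$. This accounts for the change from $\ln$ to $\ln\ln$ in the modulus. The correction factor used in \cite{DM} is
\[
s(t,\eps)=1+3.61\Bigg(\frac{\mathbf 1_{(0,1]}(\eps)}{\sqrt\eps\,\max\big\{(\ln\ln\frac1t)^{1/2},(\ln\frac1t)^{\eps/4}\big\}}
+\frac{\mathbf 1_{(1,\infty)}(\eps)}{(\ln\frac1t)^{\eps/4}}\Bigg).
\]
In this section $0<t\le2^{-4}$, and we write $u=\ln\ln\frac1t$. Since $e^e<16$, we have $u>1$.

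\subsection{Preliminaries}

The next lemma compares the boundary of \cite{DM} with a more convenient one.

\begin{lemma}\label{compare}
Let $\eps>0$, $0<t\le2^{-4}$ and $v=(1+\eps/2)u$. Then
\[
(1+\eps)\,h(t)^2s(t,\eps)^2\ge t\,(2v+4\ln v+7).
\]
\end{lemma}

\begin{proof}
Put $\mu=\min\{u^{-1/2},e^{-\eps u/4}\}$. For every $\eps>0$ we have $s(t,\eps)\ge1+3.61\mu$, so the left side divided by $2t$ is at least
\[
(1+\eps)u(1+7\mu)\ge v+\eps u/2+7v\mu .
\]
It remains to show that $\eps u/2+7v\mu\ge2\ln v+7/2$. We use $y\ge1+\ln y$. If $\mu=u^{-1/2}$, then $7v\mu\ge7\sqrt v\ge7+\frac72\ln v$, which suffices because $v>1$. If $\mu=e^{-\eps u/4}$, then
\[
7v\mu\ge2+2\ln(7v\mu/2)\ge4+2\ln v-\eps u/2 .\qedhere
\]
\end{proof}

\subsection{Local maximal deviations}

As in the global case, we begin with a prescribed confidence level.

\begin{theorem}\label{local}
Let $0<\delta\le2^{-4}$ and $0<\alpha\le1$, and put $w(t)=\ln\ln\frac1t+\ln\frac1\alpha$. With probability at least $1-\alpha(\ln\ln\frac1\delta)^{-1/2}$,
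\begin{equation}\label{loc}
W_t\le\sqrt{t\,\big(2w(t)+4\ln w(t)+7\big)}\qquad\text{for all }0<t\le\delta .
\end{equation}
\end{theorem}

\begin{proof}
The martingale
\[
N_t=\int_{1/\sqrt\delta}^\infty M_t(\lambda)\,\frac{d\lambda}{\lambda\,\ln(\lambda^2)\,\big(\ln\ln(\lambda^2)\big)^{3/2}}
\]
has mean $(\ln\ln\frac1\delta)^{-1/2}$, as the substitution $y=\ln\ln(\lambda^2)$ shows. By \eqref{doob}, it is enough to prove that $N^*>1/\alpha$ whenever \eqref{loc} fails.

In that case, by continuity, \eqref{loc} fails at some rational $t\in(0,\delta]$. Write $w=w(t)$ and $z=\sqrt{2w+4\ln w+7}$. Then $W_t>z\sqrt t$, and $9\le z^2\le9w$ because $w\ge u>1$. Apply Lemma \ref{peak} with $a=1/\sqrt\delta$, $x=W_t$, and $t$ in the roles of both $\tau$ and $\delta$. It gives
\[
N_t\ge\frac1\alpha\cdot\frac{e^3w^2e^u}{z\,\ell\,(\ln\ell)^{3/2}},\qquad\text{where }\ \ell=\ln\frac{z^2}t=e^u+\ln(z^2).
\]
Put $\kappa=2\sqrt{w/u}\ge2$. Since $\ln(9u)\le u+3/2\le e^u$, we have
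\[
\ell\le e^u+\ln(9u)+\ln\frac wu\le e^u\Big(2+\ln\frac wu\Big)\le\kappa e^u,
\qquad \ln\ell\le u+\ln\kappa\le\kappa u .
\]
Therefore
\[
z\,\ell\,(\ln\ell)^{3/2}\le3\sqrt w\,\kappa^{5/2}u^{3/2}e^u=12\sqrt2\,w^{7/4}u^{1/4}e^u\le17w^2e^u .
\]
As $e^3>17$, we conclude that $N_t>1/\alpha$.
\end{proof}

\begin{theorem}\label{localDM}
For $\eps>0$ and $0<\delta\le2^{-4}$,
\[
\PP\bigg(\sup_{0<t\le\delta}\frac{W_t}{h(t)s(t,\eps)}\le\sqrt{1+\eps}\bigg)\ge1-q,
\qquad\text{where }\ q=\frac1{(\ln\frac1\delta)^{\eps/2}\sqrt{\ln\ln\frac1\delta}} .
\]
\end{theorem}

\begin{proof}
Take $\alpha=(\ln\frac1\delta)^{-\eps/2}$ in Theorem \ref{local}. For $t\le\delta$ we have $w(t)\le(1+\eps/2)u$, so by Lemma \ref{compare} the right side of \eqref{loc} is at most $\sqrt{1+\eps}\,h(t)s(t,\eps)$.
\end{proof}

\begin{remark}
The local theorem of \cite{DM} states, for $\delta<2^{-4}$, that this probability is strictly greater than $1-\min\{cq,1\}$, where $c=1.302/\eps$ for $\eps\le1$ and $c=1.18$ for $\eps>1$. Since $c>1$ and $0<q<1$, Theorem \ref{localDM} implies that statement, including the strict inequality.
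\end{remark}

\end{document}
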